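# GENERALIZED GRADIENTS OF SPECTRAL FUNCTIONS OF INDEFINITE HERMITIAN PENCILS

Claude

*Autonomous unpublished manuscript*

Let $B$ be an invertible Hermitian matrix, possibly indefinite. A locally Lipschitz symmetric function $f$ of the eigenvalues of the pencil $X-tB$ need not be locally Lipschitz as a function of the Hermitian matrix $X$. We compute its Clarke generalized gradient at every $X$ for which $B^{-1}X$ is diagonalizable. The answer is a set of the kind found by Lewis for $B=I$, plus one convex cone for each real eigenvalue or conjugate pair. There are at most four candidates for each cone, and a test on the divided differences of the gradient of $f$ decides between them. No closure or convex hull of matrices is needed. At the same matrices we characterize differentiability and local Lipschitz continuity.

*Key words.* Spectral functions, Hermitian pencils, Krein signature, Clarke generalized gradient, divided differences.

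## 1. Introduction and notation.

Linear Hamiltonian systems and quadratic eigenvalue problems lead to Hermitian pencils $X-tB$ with $B$ indefinite (see Gohberg, Lancaster and Rodman 2005). The real eigenvalues of such a pencil carry signs, and when two of opposite sign collide they may leave the real axis at infinite speed. To optimize a function of the eigenvalues, we need its generalized gradient at these collisions.

For $B=I$ the answer is the main theorem of Lewis (1996). If $f$ is symmetric and Lipschitz around the vector $\lambda(X)$ of eigenvalues, then

$$\partial(f\circ\lambda)(X)=\{U(\operatorname{Diag}\gamma)U^*\mid \gamma\in\partial f(\lambda(X)),\ U\text{ unitary},\ X=U(\operatorname{Diag}\lambda(X))U^*\}.\tag{1.1}$$

Our purpose is to extend this theorem to every invertible Hermitian $B$.

Formula (1.1) has already been extended in several ways. Lewis (1999) treated lower semicontinuous functions and other subdifferentials, and Drusvyatskiy and Kempton (2015) simplified the proofs. Lourenço and Takeda (2019) passed to Euclidean Jordan algebras, and Bùi, Bùi and Clason (2025) to spectral decomposition systems. In all these settings the decompositions are Euclidean isometries and the eigenvalue map is Lipschitz. Both properties fail for indefinite $B$.

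For pencils with positive definite $B$, Nishioka, Toyoda, Tanaka and Kanno (2023) give the generalized gradient of the largest eigenvalue. For unstructured complex matrices, Burke and Overton (2001) give necessary conditions on the subgradients of general spectral functions. Exact results for the spectral abscissa and other max functions appear there, in Grundel and Overton (2014), and in Burke and Eaton (2015). We know of no earlier formula for general $f$ and indefinite $B$.

Give the space $\mathscr H_n$ of Hermitian matrices the inner product $\operatorname{tr}XY$, and fix an invertible $B$ in $\mathscr H_n$. By the *eigenvalues* of $X$ we mean those of $B^{-1}X$, and we call $X$ *semisimple* if $B^{-1}X$ is diagonalizable. On the generalized eigenspace of a real eigenvalue $\mu$, the form $y^*Bx$ is nondegenerate, with $p_\mu$ positive and $q_\mu$ negative squares. We call $\mu$ *definite* if $p_\mu q_\mu=0$, and *mixed* otherwise.

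Following Krein, we give the sign $+1$ to $p_\mu$ copies of each real $\mu$ and to all eigenvalues in the open upper half-plane. The remaining eigenvalues get the sign $-1$. The number of each sign is the inertia of $B$. We may therefore fix signs $\epsilon_1,\dots,\epsilon_n$ and list the eigenvalues in a vector $\lambda(X)\in\mathbb C^n$ whose $i$th entry has sign $\epsilon_i$.

A function $f:\mathbb C^n\to\mathbb R$ is *symmetric* if it is unchanged by the permutations that preserve these signs. Functions unchanged by all permutations are a special case. For symmetric $f$ the *spectral function* $F=f\circ\lambda$ is well defined.

From now on $X$ is a fixed semisimple matrix and $\lambda=\lambda(X)$. Write $I_\mu=\{i\mid\lambda_i=\mu\}$, and let $E_\mu$ be the eigenspace of $\mu$. Choose an involution $i\mapsto i'$ with $\lambda_{i'}=\bar\lambda_i$, and with $i'=i$ when $\lambda_i$ is real. Define a matrix $J$ by $J_{ii}=\epsilon_i$ for real $\lambda_i$ and $J_{ii'}=1$ for nonreal $\lambda_i$, all other entries being zero. By the canonical form of a Hermitian pencil, the set

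$$\mathscr U_X=\{U\mid XU=BU\operatorname{Diag}\lambda,\ U^*BU=J\}$$

is nonempty.

A vector $z$ close to $\lambda$ is *admissible* if it has the following two properties. First, $z_{i'}=\bar z_i$ whenever $\lambda_i$ is nonreal. Second, for each real $\mu$, the nonreal entries $z_i$ with $i\in I_\mu$ can be matched in conjugate pairs, the upper member having sign $+1$ and the lower member sign $-1$. Up to order, these are the vectors of eigenvalues of the matrices close to $X$.

We start with differentiability, which needs no Lipschitz assumption.

**THEOREM 1.2.** *Let $X$ be semisimple and $f$ symmetric. Then $F$ is differentiable at $X$ if and only if there is a vector $\gamma$, constant on each $I_\mu$ and satisfying $\gamma_{i'}=\bar\gamma_i$ for all $i$, such that*

$$f(z)=f(\lambda)+\sum_i\gamma_i(z_i-\lambda_i)+o(\|z-\lambda\|)\quad\text{for admissible }z.$$

*In that case $F'(X)=U(\operatorname{Diag}\gamma)JU^*$ for every $U$ in $\mathscr U_X$.*

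Now let $f$ be Lipschitz around $\lambda$. Then $F$ is continuous near $X$, but perhaps not Lipschitz, so we recall Clarke's construction for continuous functions. A matrix $G$ is a *regular subgradient* at $Z$ if $F(Z+H)\ge F(Z)+\operatorname{tr}GH+o(\|H\|)$. Consider regular subgradients $G_k$ at points $Z_k\to X$. Their limits form a set $\partial_LF(X)$, and the limits of $t_kG_k$ with $t_k\downarrow0$ form the *horizon cone* $\partial^\infty F(X)$. The generalized gradient of Clarke (1983) is

$$\partial F(X)=\operatorname{cl}\operatorname{conv}\bigl(\partial_LF(X)+\partial^\infty F(X)\bigr)\tag{1.3}$$

(Mordukhovich 2006, Theorem 3.57).

Our formula has two ingredients, both computed from $f$ alone. Near an admissible $z$ with distinct entries, the admissible vectors fill out the real subspace $L_z=\{w\mid w_l=\bar w_i\text{ whenever }z_l=\bar z_i\}$. We call such a $z$ *good* if there is a vector $\gamma=\nabla f(z)$ in $L_z$ with

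$$f(z+w)=f(z)+\sum_i\gamma_iw_i+o(\|w\|)\quad\text{for }w\in L_z.$$

These gradients are bounded near $\lambda$, and exist almost everywhere by Rademacher's theorem. Let $\pi\gamma$ be obtained from $\gamma$ by taking the real part of $\gamma_i$ whenever $\lambda_i$ is real. The first ingredient is the nonempty compact convex set

$$\Gamma=\operatorname{conv}\{\pi\gamma\mid\gamma=\lim\nabla f(z^k),\ z^k\to\lambda,\ z^k\text{ good}\}.$$

The second ingredient is a test at each eigenvalue $\mu$ with $\operatorname{Im}\mu\ge0$. Let $z$ be good and $\gamma=\nabla f(z)$. For $S\subset I_\mu$, let $p_S$ be the polynomial of degree less than $|S|$ with $p_S(z_i)=\gamma_i$ on $S$ (zero if $S$ is empty). Its coefficient of $t^{|S|-1}$ is the divided difference $\gamma[S]$. The norm of a polynomial is the sum of the moduli of its coefficients.

Put $S_0=\{i\in I_\mu\mid z_i\notin\mathbb R\}$. We call $S$ *alternating* if $S=S_0\cup A$, where $A$ is a nonempty subset of $I_\mu\setminus S_0$ whose signs $\epsilon_i$ alternate when the real nodes $z_i$ are put in increasing order. The sign of the largest of these nodes is denoted by $\epsilon(S)$. We say that $f$ is *tame from below* at $\mu$ if, for some constant $M$ and all good $z$ close to $\lambda$,

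$$\|p_{S_0}\|\le M\quad\text{and}\quad\epsilon(S)\,\gamma[S]\ge-M\ \text{ for all alternating }S.\tag{1.4}$$

It is *tame from above* if $-f$ is tame from below. At a definite eigenvalue both properties are automatic, since $S_0$ is empty and alternating sets are singletons. At a nonreal eigenvalue there are no alternating sets, so the two properties coincide.

Finally, define the cones

$$\mathscr P_\mu=\{G\succeq0\mid\operatorname{range}G\subset E_\mu,\ \operatorname{tr}BG=0\}\qquad(\mu\text{ real}),$$

$$\mathscr P_\mu=\{A+A^*\mid A\in\operatorname{span}\{uv^*\mid u\in E_\mu,\ v\in E_{\bar\mu}\},\ \operatorname{tr}BA=0\}\qquad(\mu\text{ nonreal}),$$

and choose $\mathscr K_\mu$ from the following table.

| | tame from above | not tame from above |
|---|---|---|
| **tame from below** | $\{0\}$ | $\mathscr P_\mu$ |
| **not tame from below** | $-\mathscr P_\mu$ | $\mathscr P_\mu-\mathscr P_\mu$ |

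Our main result is the following.

**THEOREM 1.5.** *Let $B$ be invertible and Hermitian, and let the Hermitian matrix $X$ be semisimple. Suppose that $f$ is symmetric and Lipschitz around $\lambda(X)$. Then*

$$\partial(f\circ\lambda)(X)=\{U(\operatorname{Diag}\gamma)JU^*\mid\gamma\in\Gamma,\ U\in\mathscr U_X\}+\sum_{\operatorname{Im}\mu\ge0}\mathscr K_\mu.$$

When $B=I$, every $X$ is semisimple, $J=I$, and all the cones are trivial. Moreover $\Gamma$ is the generalized gradient of $f$ restricted to $\mathbb R^n$, by Theorem 2.5.1 in Clarke (1983). Thus (1.1) is a special case. For indefinite $B$ the test (1.4) carries information that $\Gamma$ does not: our closing examples realize all four cones with the same $X$ and with $\Gamma=\{0\}$. We make no claim at matrices that are not semisimple.

The plan of working first with diagonal matrices and then conjugating comes from Lewis (1996). The commutation argument in Lemma 4.1 is used by Lewis (1999) and Burke and Overton (2001). For mixed $\mu$, the cone $\mathscr P_\mu$ is a minimal invariant cone of $\mathfrak{su}(p_\mu,q_\mu)$, known from Vinberg (1980) and Paneitz (1983). Lemma 3.2 and the real case of Lemma 4.2 are elementary instances of that theory (see also Kovač-Striko and Veselić 1995), and we include their proofs. The new step is the link between these cones and the scalar test (1.4).

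## 2. The differentiable case.

We first change coordinates. Let $\mathscr S$ be the real space of matrices $Z$ with $JZ$ Hermitian, and write $[x,y]=y^*Jx$. A vector $x$ is *isotropic* if $[x,x]=0$, and a matrix $W$ is an *isometry* if $W^*JW=J$.

Fix $U_0$ in $\mathscr U_X$. The map $H\mapsto U_0^{-1}B^{-1}HU_0$ identifies $\mathscr H_n$ with $\mathscr S$, and sends $X$ to $\Lambda=\operatorname{Diag}\lambda$. We regard $F$ as a function on $\mathscr S$, where it is invariant under conjugation by isometries. We represent subgradients using the real nondegenerate pairing $\langle Y,Z\rangle=\operatorname{tr}YZ$. A subgradient $Y$ in $\mathscr S$ then corresponds to $U_0YJU_0^*$ in $\mathscr H_n$.

Let $\mathscr W$ be the group of isometries commuting with $\Lambda$. Then $\mathscr U_X=U_0\mathscr W$, and $W(\operatorname{Diag}\gamma)W^{-1}$ corresponds to $U(\operatorname{Diag}\gamma)JU^*$ with $U=U_0W$.

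The matrices in $\mathscr S$ commuting with $\Lambda$ form a subspace $\mathscr B$. They are block-diagonal, with one block $Z_\mu$ for each set $I_\mu$.

- For real $\mu$, the matrix $J_\mu Z_\mu$ is Hermitian, and $W_\mu$ ranges over the isometries of $J_\mu$. The cone $\mathscr P_\mu$ consists of the matrices $Y$ supported on this block with $J_\mu Y_\mu\succeq0$ and $\operatorname{tr}Y_\mu=0$.
- For nonreal $\mu$, the block $Z_\mu$ is arbitrary, $Z_{\bar\mu}=Z_\mu^*$, and $W_\mu$ ranges over all invertible matrices. The cone $\mathscr P_\mu$ consists of the matrices in $\mathscr B$ supported on these two blocks with $\operatorname{tr}Y_\mu=0$.

If $\mu$ is definite then $\mathscr P_\mu=\{0\}$. If $\mu$ is mixed then $\mathscr P_\mu$ contains an element with $J_\mu Y_\mu$ positive definite, so $\mathscr P_\mu-\mathscr P_\mu$ contains every traceless element of $\mathscr B$ supported on that block.

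The map $\lambda(\cdot)$ is continuous up to permutations preserving signs. Indeed, the spectral subspace belonging to a small disc around a real eigenvalue varies continuously, so the form has locally constant inertia on it. This inertia counts the signs of the eigenvalues in the disc.

For admissible $z$ we define a normal matrix $D(z)$ in $\mathscr B$ with $\lambda(D(z))=z$. Start from $\operatorname{Diag}z$. For each matched pair $z_i=a+b\sqrt{-1}$, $z_l=\bar z_i$ belonging to a real $\mu$, replace the principal submatrix on $\{i,l\}$ by $\left(\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right)$. In the Frobenius norm, $\|D(z)-\Lambda\|=\|z-\lambda\|$.

**LEMMA 2.1.** *Every $Z$ in $\mathscr S$ close to $\Lambda$ can be written $e^AZ'e^{-A}$, with $JA$ skew-Hermitian, $Z'\in\mathscr B$, and $\|A\|+\|Z'-\Lambda\|=O(\|Z-\Lambda\|)$.*

PROOF. The derivative of $(A,Z')\mapsto e^AZ'e^{-A}$ at $(0,\Lambda)$ is $(A,H)\mapsto A\Lambda-\Lambda A+H$. Since $\Lambda$ is diagonal, any $E$ in $\mathscr S$ has this form for some complex matrices $A$ and $H$ with $H\Lambda=\Lambda H$. Averaging this equation with its image under $C\mapsto JC^*J$ makes $JA$ skew-Hermitian and puts $H$ in $\mathscr B$. The derivative is therefore onto, and the map has a smooth local right inverse. □

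PROOF OF THEOREM 1.2. Suppose that $F$ has gradient $Y$ at $\Lambda$. By invariance, $Y$ commutes with $\mathscr W$, and hence with its Lie algebra $\sqrt{-1}\,\mathscr B$. The complex span of this algebra contains all block-diagonal matrices, so $Y=\operatorname{Diag}\gamma$ with $\gamma$ constant on each $I_\mu$. Evaluating $F$ at $D(z)$ gives the expansion of $f$.

Conversely, assume the expansion and put $Y=\operatorname{Diag}\gamma$. Write $Z$ as in Lemma 2.1, and let $z$ list the eigenvalues of $Z'$ admissibly. Then $\|z-\lambda\|=O(\|Z-\Lambda\|)$, and

$$\sum_i\gamma_i(z_i-\lambda_i)=\langle Y,Z'-\Lambda\rangle=\langle Y,Z-\Lambda\rangle+O(\|Z-\Lambda\|^2),$$

because $\langle Y,A\Lambda-\Lambda A\rangle=0$. Hence $F'(\Lambda)=Y$. □

For the rest of the paper $f$ is Lipschitz around $\lambda$. We call a matrix *good* if its eigenvalues can be listed as a good vector.

**COROLLARY 2.2.** *The function $F$ is Lipschitz around any matrix whose eigenvalues are distinct and close to $\lambda$. If $Z$ is good, with eigenvalues $z$ and spectral projections $Q_i$, then*

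$$F'(Z)=\sum_i\gamma_iQ_i,\qquad\gamma=\nabla f(z).$$

*In particular, $F'(D(z))$ has norm $\|\gamma\|$ and diagonal $\pi\gamma$. Almost every matrix in $\mathscr B$ close to $\Lambda$ is good.*

PROOF. Simple eigenvalues are analytic functions of the matrix and keep their signs. This gives the first assertion. The formula is Theorem 1.2 applied at $Z$, and the case of $D(z)$ follows by inspecting its $2\times2$ blocks.

The discriminant of the characteristic polynomial does not vanish identically on $\mathscr B$, so its zeros there form a null set. Elsewhere the eigenvalue map is locally a submersion from $\mathscr B$ to $L_z$, since $Z+\sum w_iQ_i$ has eigenvalues $z+w$ for $w\in L_z$. Rademacher's theorem completes the proof. □

## 3. Divided differences and diagonals.

The projections $Q_i$ are generally unbounded as $Z\to\Lambda$. Our next lemma uses (1.4) to split the gradient into a bounded polynomial in $Z$ and a semidefinite remainder. The constant in it does not depend on the spacing of the nodes.

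**LEMMA 3.1.** *Let $z_1,\dots,z_m$ be distinct points of the unit disc, forming a set closed under conjugation. Give the real nodes signs $\epsilon_i$, and let the data $\gamma_i$ satisfy $\gamma_l=\bar\gamma_i$ whenever $z_l=\bar z_i$. If (1.4) holds for these data, then there is a real polynomial $r$ of degree less than $m$ with*

$$\|r\|\le\kappa_mM,\qquad r(z_i)=\gamma_i\ \ (i\in S_0),\qquad\epsilon_i(\gamma_i-r(z_i))\ge0\ \ (i\notin S_0),$$

*where $\kappa_m$ depends only on $m$.*

PROOF. Let $\chi(t)=\prod_{i\in S_0}(t-z_i)$, which is positive on the real line. At the real nodes put $\beta_i=(\gamma_i-p_{S_0}(z_i))/\chi(z_i)$. Then $\beta[A]=\gamma[S_0\cup A]$ for every nonempty set $A$ of real nodes. If $\rho$ solves the problem for the real nodes and the data $\beta$, then $r=p_{S_0}+\chi\rho$ solves the original problem. We may therefore assume that all the nodes are real.

Consider vectors $w$ in the cone $\{w\in\mathbb R^m\mid\epsilon_iw_i\ge0\text{ for all }i\}$, and put

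$$|w|=\max_{0\le k<m}\Bigl|\sum_iw_iz_i^k\Bigr|.$$

We claim that

$$\sum_i\gamma_iw_i\ge-c_jM|w|$$

whenever $w$ has at most $j$ nonzero entries, where $c_0=0$ and $c_j=2^m+(1+4^m)c_{j-1}$.

We use induction on $j$. Order the support of a nonzero $w$ by the size of the nodes, and divide it into maximal runs of equal sign, say $\sigma+1$ of them. Choose one index from each run, to form an alternating set $A$. Define

$$d_i=\epsilon(A)\prod_{l\in A\setminus\{i\}}(z_i-z_l)^{-1}\quad(i\in A),\qquad d_i=0\quad(i\notin A).$$

Then $\epsilon_id_i>0$ on $A$, and $\sum\gamma_id_i=\epsilon(A)\gamma[A]\ge-M$. A divided difference of $t^k$ on $\sigma+1$ nodes in $[-1,1]$ has modulus at most $\binom k\sigma$, so $|d|\le2^m$.

Let $a$ be the largest number for which $w-ad$ remains in the cone. This vector has smaller support than $w$. Choose points $y_1,\dots,y_\sigma$ separating consecutive runs, and let $\omega(t)=\epsilon(A)\prod_h(t-y_h)$. Then $\epsilon_i\omega(z_i)>0$ on the support of $w$, and $\sum d_i\omega(z_i)=1$. Consequently

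$$a\le a+\sum_i(w_i-ad_i)\,\omega(z_i)=\sum_iw_i\,\omega(z_i)\le2^m|w|.$$

Thus $|w-ad|\le(1+4^m)|w|$, and the claim follows by applying the induction hypothesis to $w-ad$.

Now consider the closed convex set of vectors $(r(z_i)+v_i)_i$, where $r$ is real of degree less than $m$, $\|r\|\le c_mM$, and $\epsilon_iv_i\ge0$. If it did not contain $\gamma$, separation would give a vector $w$ in the cone with $\sum\gamma_iw_i<-c_mM|w|$. This contradicts the claim. □

The remainder is controlled by an indefinite form of Schur's theorem. Recall the classical statement: the diagonal of a Hermitian matrix is a convex combination of the permutations of its vector of eigenvalues (see Horn and Johnson 1985).

**LEMMA 3.2.** *Let $J_0=\operatorname{Diag}(\epsilon_1,\dots,\epsilon_m)$, and let vectors $u_i$, for $i$ in a set $A\subset\{1,\dots,m\}$, satisfy $u_l^*J_0u_i=\epsilon_i\delta_{il}$. Suppose that $\theta\in\mathbb R^m$ vanishes outside $A$ and that $\epsilon_i\theta_i\ge0$ for all $i$. Then the matrix*

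$$Y=\sum_{i\in A}\epsilon_i\theta_iu_iu_i^*J_0$$

*satisfies $J_0Y\succeq0$. Its diagonal is $\theta'+v$, where $\theta'$ is a convex combination of sign-preserving permutations of $\theta$, $\epsilon_iv_i\ge0$ for all $i$, and $\sum v_i=0$.*

PROOF. The matrix $G=YJ_0=\sum|\theta_i|u_iu_i^*$ is positive semidefinite, and hence so is $J_0Y$. Let $G_+$ be the principal submatrix of $G$ on the indices of sign $+1$. Let $V$ have as columns the vectors $u_i$ of sign $+1$, restricted to those indices, and let $\Theta$ be the diagonal matrix of the corresponding $\theta_i$.

The orthogonality relations give $V^*V\succeq I$. Also $G_+\succeq V\Theta V^*$, and the nonzero eigenvalues of $V\Theta V^*$ are those of $\Theta^{1/2}V^*V\Theta^{1/2}\succeq\Theta$. So the ordered eigenvalues of $G_+$ dominate the ordered numbers $\theta_i$ with $\epsilon_i=1$. Thus $G_+$ is the sum of a Hermitian matrix with these numbers as eigenvalues and a positive semidefinite matrix. We apply Schur's theorem to the first summand.

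The indices of sign $-1$ are handled in the same way, using $|\theta_i|$. Finally, $\sum v_i=0$ because $\operatorname{tr}Y=\sum\theta_i$. □

## 4. The locally Lipschitz case.

Write $\mathscr C=\partial F(\Lambda)$ and $\mathscr K=\sum\mathscr K_\mu$, in the coordinates of §2. The cone $\mathscr K$ is convex and invariant under $\mathscr W$. We must show that

$$\mathscr C=\{W(\operatorname{Diag}\gamma)W^{-1}\mid\gamma\in\Gamma,\ W\in\mathscr W\}+\mathscr K.$$

We denote the diagonal part of a matrix $Y$ by $Y^d$.

**LEMMA 4.1.** *The set $\mathscr C$ lies in $\mathscr B$, is invariant under $\mathscr W$, and contains $\operatorname{Diag}\gamma$ for every $\gamma$ in $\Gamma$. In the definitions of $\partial_LF(\Lambda)$ and $\partial^\infty F(\Lambda)$ it suffices to use points $Z_k$ in $\mathscr B$.*

PROOF. Invariance is inherited from $F$. If $Y$ is a regular subgradient at $Z$, then differentiating along the curves $e^{tA}Ze^{-tA}$ gives $\operatorname{tr}((ZY-YZ)A)=0$ whenever $JA$ is skew-Hermitian. Hence $ZY=YZ$, and taking limits gives $\mathscr C\subset\mathscr B$. The last assertion follows from Lemma 2.1, since the isometries $e^A$ tend to $I$.

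Suppose that $\nabla f(z^k)\to\gamma$, with $z^k\to\lambda$ good. By Corollary 2.2, the gradients $F'(D(z^k))$ have a cluster point $Y\in\partial_LF(\Lambda)$ with diagonal $\pi\gamma$. The diagonal unitary matrices $W$ with $W_{i'i'}=W_{ii}$ belong to $\mathscr W$, and averaging $WYW^{-1}$ over them gives $Y^d$. So $\operatorname{Diag}\pi\gamma\in\mathscr C$, and convexity does the rest. □

Thus $\mathscr C$ is nonempty, closed and convex. Its recession cone $\mathscr R$ lies in $\mathscr B$, is invariant under $\mathscr W$, and by (1.3) contains $\partial^\infty F(\Lambda)$.

**LEMMA 4.2.** *Let $Y$ belong to $\mathscr C$ or to $\mathscr R$.*

*(a) Suppose that $\mu$ is real and $x$ is an isotropic vector supported on $I_\mu$. If $[Yx,x]>0$ then $\mathscr P_\mu\subset\mathscr R$, and if $[Yx,x]<0$ then $-\mathscr P_\mu\subset\mathscr R$.*

*(b) If $\mu$ is nonreal and $Y_\mu$ is not a scalar matrix, then $\mathscr P_\mu\subset\mathscr R$.*

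PROOF. (a) Choose an isotropic vector $a$ supported on $I_\mu$ with $[a,x]=1$. Let $W_\tau\in\mathscr W$ send $a$ to $\tau a$ and $x$ to $x/\tau$, and fix the $J$-orthogonal complement of these two vectors. As $\tau\to\infty$,

$$\tau^{-2}W_\tau YW_\tau^{-1}\to[Yx,x]\,aa^*J,$$

and this limit lies in $\mathscr R$. By Witt's theorem, $\mathscr W$ acts transitively on the nonzero isotropic vectors supported on $I_\mu$. It remains to see that the corresponding matrices $aa^*J$ generate $\mathscr P_\mu$.

Any element of $\mathscr P_\mu$ has the form $RR^*J$ with $\operatorname{tr}R^*JR=0$. A traceless Hermitian matrix is unitarily similar to one with zero diagonal. Multiplying $R$ on the right by a unitary matrix, we can therefore make all its columns isotropic.

(b) After a similarity, the $(1,2)$ entry of $Y_\mu$ is nonzero. Conjugate $Y_\mu$ by $\operatorname{Diag}(\tau,\tau^{-1},1,\dots,1)$, divide the whole matrix by $\tau^2$, and let $\tau\to\infty$. We obtain an element of $\mathscr R$, supported on the blocks $\mu$ and $\bar\mu$, whose $\mu$-block is nilpotent of rank one. All rank-one nilpotent matrices are similar, and every traceless matrix is a sum of them. □

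We now show that a failure of the test (1.4) produces a horizon subgradient. The idea is to let the offending eigenvalues merge into a single Jordan block.

**THEOREM 4.3.** *We have $\mathscr K\subset\mathscr R$.*

PROOF. Suppose that $f$ is not tame from below at $\mu$. There are good points $z^k\to\lambda$ and, after passing to a subsequence, a fixed set $S$, such that one of the following holds:

1. $S=S_0$ and $\|p_S\|\to\infty$;
2. $S$ is alternating, $\epsilon(S)$ is independent of $k$, and $\epsilon(S)\gamma[S]\to-\infty$.

Write $p^k$ for $p_S$ at $z^k$, and put $s=|S|$. We may assume that $p^k/\|p^k\|$ converges to a nonzero polynomial $c$. The values $p^k(z_i^k)$, for $i\in S$, are bounded, so $c(\mu)=0$. Thus $s\ge2$ and

$$c(t)=\sum_{h=1}^{s-1}c_h(t-\mu)^h.$$

Let $\mathscr V$ be the space of polynomials of degree less than $s$. Let $T_k$ be multiplication by $t$ on $\mathscr V$, modulo $\chi_k(t)=\prod_{i\in S}(t-z_i^k)$. Then $T_k\to\mu I+N$, where $N$ is multiplication by $t-\mu$ modulo $(t-\mu)^s$. If $e$ denotes the constant polynomial $1$, then $e,Ne,\dots,N^{s-1}e$ is a basis of $\mathscr V$.

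Suppose first that $\mu$ is real, so that $c$ is real. In case 2 put $\epsilon=\epsilon(S)$. In case 1 choose $\epsilon=\pm1$ with $\epsilon c_{s-1}\le0$. This inequality then holds in both cases. Define Hermitian forms on $\mathscr V$ by

$$[a,b]_k=\epsilon\sum_{i\in S}\frac{a(z_i^k)\,\bar b(z_i^k)}{\chi_k'(z_i^k)},$$

where $\bar b$ has the conjugate coefficients of $b$. The operator $T_k$ is selfadjoint for this form. Its real eigenvalue $z^k_i$ has the sign of $\epsilon\chi_k'(z_i^k)$, which is $\epsilon_i$ because the signs alternate. In particular, the form has the same inertia as the restriction of $J$ to the coordinates in $S$.

The sum above is a divided difference of $a\bar b$. The forms therefore converge to the nondegenerate form given by

$$[N^he,N^le]=\begin{cases}\epsilon&\text{if }h+l=s-1,\\0&\text{otherwise.}\end{cases}$$

After changes of basis tending to the identity, we may assume that each $T_k$ is selfadjoint for this limiting form. Identify $\mathscr V$, with this form, isometrically with the coordinate subspace of $S$, and extend $N$ by zero.

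Since $S$ contains $S_0$, the matrix $D(z^k)$ splits along this subspace. Replace its part there by $T_k$, and call the result $Z_k$. Then $Z_k$ is good, with eigenvalues $z^k$, and $Z_k\to\Lambda+N$. By Corollary 2.2, $F'(Z_k)$ equals $p^k(T_k)$ on $\mathscr V$ and is bounded on the complement. Dividing by $\|p^k\|$ gives

$$\sum_hc_hN^h\in\partial^\infty F(\Lambda+N).$$

For $\delta>0$, the map $N^he\mapsto\delta^{h-(s-1)/2}N^he$ extends to an element of $\mathscr W$, which conjugates $N$ to $\delta N$. Hence $\sum c_h\delta^hN^h\in\partial^\infty F(\Lambda+\delta N)$. Let $h$ now be the least index with $c_h\ne0$, divide by $\delta^h$, and let $\delta\downarrow0$. The function $F$ is continuous, so its horizon cone has closed graph, and

$$Y=c_hN^h\in\partial^\infty F(\Lambda)\subset\mathscr R.$$

The vector $e$ is isotropic, and $[Ye,e]\le0$. Suppose that $[Yx,x]\ge0$ for every isotropic $x$ supported on $I_\mu$. Then $e$ would minimize this quantity subject to $[x,x]=0$, a constraint whose derivative at $e$ is nonzero. The Lagrange multiplier rule would make $Ye$ a multiple of $e$, which it is not. So Lemma 4.2(a) applies, and $-\mathscr P_\mu\subset\mathscr R$.

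If $f$ is not tame from above, the same construction with the inequalities reversed gives $\mathscr P_\mu\subset\mathscr R$.

Finally, suppose that $\mu$ is nonreal, so that $S=I_\mu$. We take $T_k$ and $T_k^*$ as the blocks $\mu$ and $\bar\mu$ of $Z_k$, with the other blocks as in $D(z^k)$. No form is needed, since $W_\mu$ may be any invertible matrix. The same limits give $Y\in\mathscr R$ with $Y_\mu=c_hN^h$, and Lemma 4.2(b) applies. □

For the opposite inclusion we begin with diagonals. Let

$$\mathscr C_0=\{\operatorname{Diag}\gamma+K\mid\gamma\in\Gamma,\ K\in\mathscr K,\ K\text{ diagonal}\}.$$

This is the sum of a compact convex set and a polyhedral cone, so it is closed and convex.

**LEMMA 4.4.** *If $Z_k\to\Lambda$ are good matrices in $\mathscr B$, then the distance from $F'(Z_k)^d$ to $\mathscr C_0$ tends to zero.*

PROOF. It suffices to show that every such sequence has a subsequence with this property. Write $Y^k=F'(Z_k)$, and let $z^k$ list the eigenvalues of $Z_k$ admissibly. We may assume that $\gamma^k=\nabla f(z^k)$ converges to some $\gamma$, so that $\pi\gamma\in\Gamma$.

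The set $\Gamma$ is convex, and is invariant under sign-preserving permutations within each $I_\mu$ with $\mu$ real. We can therefore work one block at a time. We show that the diagonal of $Y^k_\mu$ is, up to $o(1)$, a convex combination of such permutations of $\pi\gamma$ on $I_\mu$, plus the diagonal of a diagonal element of $\mathscr K_\mu$. For nonreal $\mu$ no permutation will be used.

Suppose that $f$ is tame on neither side at $\mu$. Then $\mathscr K_\mu$ contains all traceless diagonal blocks. It is enough to note that $\operatorname{tr}Y^k_\mu=\sum_{I_\mu}\gamma_i^k\to\sum_{I_\mu}(\pi\gamma)_i$.

Suppose that $\mu$ is nonreal and $f$ is tame there. Then $Y_\mu^k=p_{S_0}((Z_k)_\mu)$, with bounded polynomials $p_{S_0}$, and $(Z_k)_\mu\to\mu I$. Along a subsequence, $Y_\mu^k$ tends to a scalar matrix $cI$, and $\gamma_i=c$ on $I_\mu$.

Suppose that $\mu$ is real and $f$ is tame from below. After translating $\mu$ to the origin, Lemma 3.1 supplies bounded real polynomials $r_k$. Put $\theta_i^k=\gamma_i^k-r_k(z_i^k)$ for $i\in I_\mu$. These numbers vanish at the nonreal nodes and satisfy $\epsilon_i\theta^k_i\ge0$ at the real ones. At a real node the spectral projection is $\epsilon_iu_iu_i^*J_\mu$, where the eigenvectors $u_i$ are normalized as in Lemma 3.2. Thus

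$$Y^k_\mu=r_k((Z_k)_\mu)+\sum_{z_i^k\text{ real}}\epsilon_i\theta_i^ku_iu_i^*J_\mu.$$

Along a subsequence the first term tends to $cI$ for some real $c$, and $\theta_i^k\to\gamma_i-c$. Lemma 3.2 now gives the required description, with the diagonal element of $\mathscr K_\mu$ replaced by a diagonal element of $\mathscr P_\mu$. This is enough if $\mathscr K_\mu=\mathscr P_\mu$, which includes the definite case. If $f$ is tame from above only, we apply this argument to $-f$.

There remains the case where $\mu$ is mixed and $f$ is tame on both sides. Applying the last display to $f$ and to $-f$ gives real numbers $c$ and $c'$ with

$$cJ_\mu-o(1)I\preceq J_\mu Y_\mu^k\preceq c'J_\mu+o(1)I.$$

Since $J_\mu$ is indefinite, $c=c'$. Hence $Y_\mu^k\to cI$, and again $\gamma_i=c$ on $I_\mu$. □

We must also account for subgradients at matrices that are not good.

**THEOREM 4.5.** *If $Y\in\mathscr C$ then $Y^d\in\mathscr C_0$.*

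PROOF. Let $H$ be a nonzero diagonal matrix in $\mathscr S$ for which $\sigma=\sup\{\langle C,H\rangle\mid C\in\mathscr C_0\}$ is finite, and let $\eta>0$. By Lemma 4.4, there is an open convex neighbourhood $\mathscr O$ of $\Lambda$ in $\mathscr B$ such that $\langle F'(Z),H\rangle\le\sigma+\eta$ at every good $Z$ in $\mathscr O$.

Almost every line in $\mathscr B$ with direction $H$ has two properties. It contains only finitely many zeros of the discriminant, and almost all its points in $\mathscr O$ are good (Corollary 2.2 and Fubini's theorem). On such a line $F$ is continuous, and is locally Lipschitz off a finite set. Integration gives

$$F(Z+tH)-F(Z)\le t(\sigma+\eta)\qquad(t>0;\ Z,\ Z+tH\in\mathscr O).$$

By continuity this holds on every line with direction $H$.

Every regular subgradient $Y$ at a point of $\mathscr O$ therefore satisfies $\langle Y,H\rangle\le\sigma+\eta$. Since $\eta$ is arbitrary, Lemma 4.1 gives $\langle Y,H\rangle\le\sigma$ on $\partial_LF(\Lambda)$ and $\langle Y,H\rangle\le0$ on $\partial^\infty F(\Lambda)$. By (1.3), $\langle Y^d,H\rangle=\langle Y,H\rangle\le\sigma$ on $\mathscr C$. The result follows by separation in the space of diagonal matrices in $\mathscr S$. □

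PROOF OF THEOREM 1.5. The inclusion "$\supset$" follows from Lemma 4.1 and Theorem 4.3.

For the converse, let $Y\in\mathscr C$. We diagonalize its blocks in turn, staying inside $\mathscr C$. Each step either conjugates by an element of $\mathscr W$ or subtracts an element of $\mathscr K$. We use the following consequence of Theorem 4.5: every diagonal matrix in $\mathscr R$ belongs to $\mathscr K$.

If $\mu$ is definite, we diagonalize $Y_\mu$ by a unitary matrix.

If $f$ is tame on neither side at $\mu$, then $\mathscr K_\mu$ is a subspace of $\mathscr R$ containing the off-diagonal part of the block (with its conjugate block when $\mu$ is nonreal). We subtract that part.

If $\mu$ is nonreal and $f$ is tame there, then $Y_\mu$ is already scalar. Otherwise Lemma 4.2(b) would put in $\mathscr R$ a diagonal matrix outside $\mathscr K$.

Now let $\mu$ be mixed and $f$ tame from below. The cone $-\mathscr P_\mu$ contains a diagonal matrix outside $\mathscr K$. So Lemma 4.2(a) shows that $[Yx,x]\ge0$ for all isotropic $x$ supported on $I_\mu$. It follows that

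$$J_\mu(Y_\mu-cI)\succeq0\quad\text{for some real }c.$$

This is the lemma of Finsler (1937). To see it, note that the pairs $([Yx,x],[x,x])$, for $x$ supported on $I_\mu$, form a convex cone by the Toeplitz–Hausdorff theorem. This cone misses the open negative horizontal half-axis. A separating functional has positive first coefficient, because $J_\mu$ is indefinite.

If $f$ is also tame from above, then likewise $J_\mu(Y_\mu-c'I)\preceq0$ for some $c'$. This forces $c=c'$ and $Y_\mu=cI$.

Otherwise $\mathscr K_\mu=\mathscr P_\mu$. Write $Y_\mu=cI+RR^*J_\mu$, where $R$ has linearly independent columns $r_j$. Multiplying $R$ on the right by a unitary matrix, we may assume that $R^*J_\mu R$ is diagonal. Then $Y_\mu=Y_1+Y_2$, where

$$Y_1=cI+\sum_{[r_j,r_j]\ne0}r_jr_j^*J_\mu,\qquad Y_2=\sum_{[r_j,r_j]=0}r_jr_j^*J_\mu\in\mathscr P_\mu.$$

By Witt's theorem, for each $\tau>0$ some isometry of $J_\mu$ fixes the nonisotropic columns and multiplies the isotropic ones by $\tau$. It conjugates $Y_\mu$ to $Y_1+\tau^2Y_2$. Letting $\tau\downarrow0$, we see that subtracting $Y_2$ keeps us in $\mathscr C$. The normalized nonisotropic columns extend to a $J_\mu$-orthonormal basis, so an isometry diagonalizes $Y_1$.

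The case where $f$ is tame from above only is the same, with the signs reversed.

We end with a diagonal matrix in $\mathscr C$. By Theorem 4.5 it has the form $\operatorname{Diag}\gamma+K$, with $\gamma\in\Gamma$ and $K\in\mathscr K$. Since $\mathscr K$ is a convex cone invariant under $\mathscr W$, reversing the steps gives $Y\in W(\operatorname{Diag}\gamma)W^{-1}+\mathscr K$ for some $W\in\mathscr W$. □

For $B=I$, the Lipschitz property always passes from $f$ to $F$. We can now say exactly when it does so at a semisimple matrix.

**COROLLARY 4.6.** *Under the assumptions of Theorem 1.5, $F$ is Lipschitz around $X$ if and only if $f$ is tame on both sides at every eigenvalue.*

PROOF. Tameness can fail only at a mixed eigenvalue or a multiple nonreal eigenvalue, and there $\mathscr P_\mu\ne\{0\}$. A failure thus makes $\partial F(X)$ unbounded, so $F$ is not Lipschitz around $X$.

If there is no failure, the preceding proof uses only unitary conjugations, so $\mathscr C$ is bounded. Hence $\partial^\infty F(X)=\{0\}$. For a continuous function this is equivalent to the local Lipschitz property (Rockafellar and Wets 1998, Theorem 9.13). □

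When $f$ ignores the signs, the test depends only on the inertia at $\mu$.

**COROLLARY 4.7.** *Under the assumptions of Theorem 1.5, suppose that $f$ is invariant under all permutations, and let $\mu$ be real with $p_\mu\ge q_\mu=q$. Then $f$ is tame from below at $\mu$ if and only if, for good $z$ close to $\lambda$ and sets $S_0\subsetneq S\subset I_\mu$,*

- *$p_{S_0}$ is bounded,*
- *$\gamma[S]$ is bounded when $|S|\le2q$, and*
- *$\gamma[S]$ is bounded below when $|S|=2q+1$.*

*In particular, the one-sided cones $\pm\mathscr P_\mu$ cannot occur when $p_\mu=q_\mu$.*

PROOF. We may permute the real nodes of $I_\mu$ freely, and the gradient is permuted with them. If there are $k$ nonreal pairs, then $p_\mu-k$ real nodes have sign $+1$ and $q-k$ have sign $-1$. A set of at most $2(q-k)$ real nodes can be made alternating with either final sign. A set of $2(q-k)+1$ can be made alternating only with final sign $+1$, and no larger set can be. If $p_\mu=q$, the third condition is vacuous, so the two tameness properties coincide. □

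EXAMPLE 1. Let $f(z)=\max_i\operatorname{Im}z_i$, so that $F(X)$ is the growth rate of the system $\sqrt{-1}\,B\dot u=Xu$. Suppose that $X$ is semisimple with real eigenvalues. At good points the entries of $\nabla f$ are purely imaginary, so $\Gamma=\{0\}$. At a mixed eigenvalue, take a single nonreal pair $a\pm b\sqrt{-1}$. Then $p_{S_0}$ has slope $-1/(2b)$, which is unbounded. Hence

$$\partial F(X)=\sum_{\mu\text{ mixed}}(\mathscr P_\mu-\mathscr P_\mu).$$

EXAMPLE 2. Let $B$ have inertia $(q,q)$, let $X=0$, and let $f(z)=\sum_{\epsilon_i=1}\operatorname{Re}z_i$. Then $\gamma_i-\frac12$ equals $\epsilon_i/2$ at real nodes and $0$ at nonreal nodes. For alternating $S$ with $|S|\ge2$,

$$\epsilon(S)\gamma[S]=\frac12\sum_{i\in S\setminus S_0}\ \prod_{l\in S\setminus\{i\}}|z_i-z_l|^{-1}.$$

This is positive and unbounded, so $\mathscr K_0=\mathscr P_0$. The set $\Gamma$ contains the constant vector $\frac12$, and its other elements differ from this one by diagonal elements of $\mathscr P_0$. Therefore

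$$\partial F(0)=\tfrac12B^{-1}+\{G\succeq0\mid\operatorname{tr}BG=0\}.$$

EXAMPLE 3. Let $B$ have inertia $(p,q)$ with $p>q\ge1$, and let $X=0$. Put $s_k=\sum_iz_i^k$ and $\omega=\sum_{k=1}^n|s_k|^{2n!/k}$, which is comparable to $\|z\|^{2n!}$. The function

$$f(z)=-(\operatorname{Re}s_{2q+1})\log\omega,\qquad f(0)=0,$$

is continuously differentiable and invariant under all permutations. At good points,

$$\gamma_i=-(2q+1)(\log\omega)z_i^{2q}+\sum_{k=1}^nb_kz_i^{k-1},\qquad b_k=O(\|z\|^{2q+1-k}),$$

with $b_k$ independent of $i$. All divided differences of order less than $2q$ tend to zero, so $\Gamma=\{0\}$ and $p_{S_0}$ is bounded. Those of order $2q$ equal $-(2q+1)\log\omega+O(1)$, which tends to $+\infty$. By Corollary 4.7, $\partial F(0)=\mathscr P_0$, although $F'(0)=0$ by Theorem 1.2.

This function, its negative, the zero function and the function of Example 1 all have $\Gamma=\{0\}$ at $X=0$. Between them they realize the four cones in the table.
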